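\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Large deviations for the characteristic polynomial]{Large deviations for the characteristic polynomial of sparse non-Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study large deviations at speed $n$ for the eigenvalues of a directed Erd\H{o}s-R\'enyi network $Z$ with edge probability $d/n$, where $d$ is fixed, and real or complex weights with Weibull tails. For $z\neq0$ we find the exact upper tail rate of $\frac1n\log|\det(Z-z)|$, and of a class of subharmonic linear statistics of the eigenvalues, as a variational problem over random trees. For the empirical eigenvalue measure we prove a large deviation lower bound, and an upper bound that matches it on events increasing in the logarithmic potential.

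If the weights have a bounded density, we also find the growth rate of $\EE|\det(Z-z)|^s$ for all $s>-1$ (all $s>-2$ in the complex case), and the exact lower tail rate of the determinant at those $z\neq0$ near which the density is bounded below. For weights with a bounded density, the empirical measure converges with exponentially small error probability.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Main results}

Weighted Erd\H{o}s-R\'enyi digraphs of constant average degree are the basic model of a sparse non-Hermitian matrix. Han \cite{han} found the large deviations of their largest singular value by a reduction to undirected networks, and noted how little this says about eigenvalues. Eigenvalues are harder because they are not determined by the local structure of the graph. A directed cycle of length $n$ has its spectrum on the unit circle, and deleting one edge moves all of it to the origin. Structures of this kind occur with probability $e^{-O(n)}$, so large deviation estimates cannot discard them.

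In this paper we compute large deviation rates for the eigenvalues in spite of this instability. Fix $d>0$ and put $p=d/n$. Let $X$ be an $n\times n$ matrix with i.i.d.\ Bernoulli$(p)$ entries, let $Y$ be an independent matrix with i.i.d.\ entries in $\KK=\RR$ or $\CC$, and set $Z_{ij}=X_{ij}Y_{ij}$. We take $\PP(Y_{11}=0)=0$, since an atom at zero can be absorbed into $d$. The weights need not be centered. They always have the following tails.

\begin{definition}
The weights are \emph{Weibull} with shape parameter $\alpha>0$ if $e^{t^\alpha}\PP(|Y_{11}|\geq t)$ stays between two positive constants for $t\geq1$.
\end{definition}

Some results need a further assumption, which we mention whenever it is used:
\begin{equation}\tag{D}
\text{$Y_{11}$ has a bounded density with respect to Lebesgue measure on $\KK$.}
\end{equation}
Let $\beta=1$ if $\KK=\RR$ and $\beta=2$ if $\KK=\CC$. For an $n\times n$ matrix $A$, let $\mu_A$ be the empirical measure of its eigenvalues and let
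\[
L_A(z):=\frac1n\log|\det(A-z)|=\int\log|z-\lambda|\,\mu_A(d\lambda).
\]

The rates are expressed through local limits. View $A$ as a directed network, with an edge $(i,j)$ of weight $A_{ij}$ whenever $A_{ij}\neq0$. Let $\nu_A$ be the law of the connected component of a uniformly chosen root. In the local weak topology, $\nu_Z$ converges to the law $\nu_*$ of the weighted tree in which every vertex has independent Poisson$(d)$ numbers of incoming and outgoing children. Moreover $\nu_Z$ satisfies a large deviation principle (LDP) at speed $n$ whose rate function $H$ is an entropy (Proposition \ref{local ldp}). All infima and suprema over $\nu$ below range over $\{H<\infty\}$.

For such $\nu$, let $A_K$ be the adjacency operator of a sample of $\nu$ after deleting the edges at vertices of degree above $K$ and capping the moduli of the weights at $K$. With $o$ the root, put
\begin{equation}\label{def L}
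L^\eta_\nu(z):=\lim_{K\to\infty}\tfrac12\EE_\nu\big\langle e_o,\log\big(\eta^2+(A_K-z)(A_K-z)^*\big)e_o\big\rangle,\qquad L_\nu(z):=\lim_{\eta\downarrow0}L_\nu^\eta(z).
\end{equation}
We check in Section \ref{sec spectral} that these limits exist, that $L_\nu(z)\geq\log|z|$, and that $L_\nu$ is the logarithmic potential of a rotation invariant probability measure $\mu_\nu$, the Brown measure of $\nu$.

\subsubsection{The characteristic polynomial and linear statistics}

Let $\sigma$ be a probability measure with compact support in $\CC\setminus\{0\}$, and let $\varphi(\lambda)=\int\log|z-\lambda|\,\sigma(dz)$. We call $\sigma$ \emph{admissible} if it is finitely supported or if $\varphi$ is finite and continuous. Define
\[
\Phi(A):=\int L_A\,d\sigma=\int\varphi\,d\mu_A,\qquad \Phi(\nu):=\int L_\nu\,d\sigma .
\]
The choice $\sigma=\delta_z$ gives the characteristic polynomial at $z$. The uniform measure on the circle of radius $r$ gives $\varphi(\lambda)=\log(|\lambda|\vee r)$, which records the product of the eigenvalues outside that circle.

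\begin{theorem}[Upper tail]\label{thm upper}
For every admissible $\sigma$ and every $x\in\RR$,
\[
\lim_{n\to\infty}-\frac1n\log\PP(\Phi(Z)\geq x)=\inf\{H(\nu):\Phi(\nu)\geq x\}.
\]
The rate is positive if and only if $x>\Phi(\nu_*)$.
\end{theorem}

\begin{theorem}[Lower tail]\label{thm lower}
Assume \textup{(D)}. For every admissible $\sigma$ and every $x\in\RR$,
\begin{equation}\label{eq lower}
\liminf_{n\to\infty}-\frac1n\log\PP(\Phi(Z)\leq x)\geq\inf_\nu\big\{H(\nu)+\beta(\Phi(\nu)-x)_+\big\}.
\end{equation}
If $z\in\KK\setminus\{0\}$ and the density is bounded below by a positive constant near $z$, then
\begin{equation}\label{eq lower exact}
\lim_{n\to\infty}-\frac1n\log\PP\big(|\det(Z-z)|\leq e^{nx}\big)=\inf_\nu\big\{H(\nu)+\beta(L_\nu(z)-x)_+\big\},
\end{equation}
and this rate is positive if and only if $x<L_{\nu_*}(z)$.
\end{theorem}

Together the two tails give the exponential moments.

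\begin{corollary}\label{cor moments}
Let $\sigma$ be admissible. For all $s\geq0$, and under \textup{(D)} for all $s>-\beta$,
\[
\lim_{n\to\infty}\frac1n\log\EE\, e^{sn\Phi(Z)}=\sup_\nu\{s\Phi(\nu)-H(\nu)\}.
\]
In particular, $\frac1n\log\EE|\det(Z-z)|^s\to\sup_\nu\{sL_\nu(z)-H(\nu)\}$ for these $s$ and all $z\neq0$.
\end{corollary}

\begin{remark}
The two terms in \eqref{eq lower exact} correspond to two mechanisms. The whole network can change its local law to $\nu$, and one isolated loop can take a weight exponentially close to $z$. Since $L_\nu(z)\geq\log|z|$, the rate is affine with slope $-\beta$ for $x\leq\log|z|$. If $\mu_{\nu_*}$ is carried by the disc of radius $|z|$, it equals $\beta(\log|z|-x)_+$. For $z$ as in \eqref{eq lower exact}, the same loop makes $\EE|\det(Z-z)|^{-\beta}$ infinite, so the range of $s$ in Corollary \ref{cor moments} is optimal.
\end{remark}

\subsubsection{The empirical measure}

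Let $\mathcal M$ be the set of probability measures on $\CC$ that integrate $\log(1+|\lambda|)$. We give it the topology of $L^1_{\mathrm{loc}}$ convergence of the potentials $\int\log|z-\lambda|\,\mu(d\lambda)$, which is finer than the weak topology. Write $\mu\preceq\mu'$ if the potential of $\mu$ is everywhere at most that of $\mu'$.

\begin{theorem}\label{thm esd}
For every open $O\subset\mathcal M$ and every closed $F\subset\mathcal M$,
\begin{align*}
\liminf_{n\to\infty}\frac1n\log\PP(\mu_Z\in O)&\geq-\inf\{H(\nu):\mu_\nu\in O\},\\
\limsup_{n\to\infty}\frac1n\log\PP(\mu_Z\in F)&\leq-\inf\{H(\nu):\mu\preceq\mu_\nu\text{ for some }\mu\in F\}.
\end{align*}
If $F$ is increasing for $\preceq$, the last infimum equals $\inf\{H(\nu):\mu_\nu\in F\}$.
\end{theorem}

\begin{theorem}[Law of large numbers]\label{thm lln}
Assume \textup{(D)}. For every $z\neq0$, $\varepsilon>0$ and neighborhood $O$ of $\mu_{\nu_*}$, there is $c>0$ such that for large $n$,
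\[
\PP(|L_Z(z)-L_{\nu_*}(z)|>\varepsilon)\leq e^{-cn},\qquad \PP(\mu_Z\notin O)\leq e^{-cn}.
\]
In particular $\mu_Z\to\mu_{\nu_*}$ almost surely.
\end{theorem}

\begin{remark}
We do not prove a full LDP for $\mu_Z$: the two bounds of Theorem \ref{thm esd} need not match on general sets. Likewise we do not claim that \eqref{eq lower} is sharp for diffuse $\sigma$.
\end{remark}

\subsection{Related results}

\subsubsection{Hermitian matrices}
At constant average degree, large deviations of the largest eigenvalue of weighted networks were found in \cite{gn,ghn}. Bordenave and Caputo \cite{bc} proved the LDP for the local law of a sparse graph, and it was extended to marked graphs in \cite{bopr,bgm}. The LDP for the empirical spectral measure follows by contraction \cite{bgm}. That step needs the continuity which fails for directed networks.

\subsubsection{Non-Hermitian matrices}
For Gaussian matrices the LDP for the empirical measure comes from the explicit joint density of the eigenvalues \cite{baz}. For dense sub-Gaussian matrices, deviations of the spectral radius are treated in \cite{yhan}.

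At constant average degree, Sah, Sahasrabudhe and Sawhney \cite{sss} proved that the empirical measure of the unweighted digraph converges in probability. They remark that their proof adapts to weights, and they leave almost sure convergence open. They indicate an error probability $(\log n)^{-\Omega(1)}$ for their least singular value bound. Theorem \ref{thm lln} gives exponential bounds by a different method, though only for weights with a bounded density. Coste \cite{coste} found the limit in law of the characteristic polynomial outside the bulk, and the edge of the spectrum is studied in \cite{han2,cz}. These works concern typical behavior. We know of no earlier exact speed $n$ rate for eigenvalue statistics of this model.

\subsection{Notations}

We write $E(A)$ for the edge set of $A$, and $A\setminus T$ for $A$ with the entries in $T\subset[n]^2$ set to zero. Components, distances and cycles ignore directions, and loops and two-sided edges count as cycles. Walks are directed.

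For a square matrix $M$ and $|I|=|J|$, let $M[I,J]$ be the determinant of $M$ with the rows $I$ and the columns $J$ \emph{removed}. An empty determinant is $1$. By the Cauchy--Binet formula,
\begin{equation}\label{CB}
F_\eta(M):=\det(\eta^2+MM^*)=\sum_{|I|=|J|}\eta^{2|I|}\,|M[I,J]|^2 .
\end{equation}
Put $L_A^\eta(z)=\frac1{2n}\log F_\eta(A-z)$, so that $L_A\le L^\eta_A$, and $\Phi^\eta=\int L^\eta\,d\sigma$. For $T\subset[n]^2$ define
\[
g_{A,T,z}(y):=\det\Big(A\setminus T+\sum_{(i,j)\in T}y_{ij}e_ie_j^{\intercal}-z\Big).
\]
This polynomial is multi-affine and depends on $A$ only through $A\setminus T$. The largest modulus of a coefficient of a polynomial $g$ is $\|g\|$.

Finally, $o_t(n)$ denotes a quantity of modulus at most $\epsilon(t)n$ for large $n$, where $\epsilon(t)\to0$ as $t\to0$. The meaning of $o_t(1)$ is similar.

\subsection{Organization}

Section \ref{sec overview} outlines the proof. Section \ref{sec properties} collects structural and spectral facts, and Section \ref{sec det} proves the main deterministic estimate. Sections \ref{sec upper} and \ref{sec lower} treat the two tails, and Section \ref{sec lln} the law of large numbers. The appendix concerns multi-affine polynomials.

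\section{Overview of proof}\label{sec overview}

The regularized potential $L^\eta_A$ is a continuous function of the local law. By \eqref{CB}, for small $\eta$ it measures the largest minor $(A-z)[I,J]$ with $I$ and $J$ small. Both tails come down to passing from this minor to the determinant.

\subsection{Upper tail}
Adding any matching from $I$ to $J$ turns the minor into a coefficient of the determinant. A given matching with $k$ edges has probability about $n^{-k}$, but there are $k!$ of them. The total cost is negligible at speed $n$ when $k/n$ is small. This is a sparse form of regularization by noise \cite{sniady}.

\subsection{Lower tail}
Here we cannot add edges, since we must bound the probability that the given network has a small determinant. We first delete a few edges, so that the matrix becomes block triangular with blocks that either expand or have no edges. This opens all the fragile long cycles, and it changes probabilities negligibly.

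We then show that in an expanding block, \emph{whatever its weights}, the minor can be traded for one whose removed rows and columns are matched by existing edges or diagonal entries. A separation argument gives a fractional solution, and an inequality for stable polynomials rounds it. Only a few weights then need to be integrated out, which gives the sharp slope $\beta$.

The trade is a quantitative version of the matroid intersection formula for the rank of a mixed matrix \cite{murota}. The rounding inequality is due to Anari and Oveis Gharan \cite{ao}. The related inequality of Gurvits was applied to spectral measures in \cite{hs}, for entries with vanishing variances.

\section{Properties of directed networks}\label{sec properties}

\subsection{Structure of Erd\H{o}s-R\'enyi networks}

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$.

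\begin{definition}
An $n\times n$ matrix $A$ is \emph{$\omega$-tame} if the following hold for all $t>0$.
\begin{enumerate}
\item[(T1)] For every set $B$ of at most $tn$ vertices, the sum of $\log(3+|A_e|)$ over the edges $e$ touching $B$ is at most $\omega(t)n$.
\item[(T2)] Every subgraph whose components have at most $tn$ vertices becomes a forest after deleting at most $\omega(t)n$ edges.
\end{enumerate}
A sequence of matrices is \emph{tame} if all its terms are $\omega$-tame for one modulus $\omega$.
\end{definition}

Deleting edges preserves tameness. The following consequences of (T1) hold uniformly over $\omega$-tame $A$ and bounded $z$.
\begin{enumerate}
\item[(a)] $|E(A)|\leq\omega(1)n$. For fixed $r$, only $o_t(n)$ vertices and edges lie within distance $r$ of a set of $tn$ vertices.
\item[(b)] The edges with $|A_e|>K$ or with an endpoint of degree above $K$ all touch one set of $O(n/\log K)$ vertices. So $\log(3+|A_e|)$ sums to $o_{1/K}(n)$ over them. In particular $\sum_e\log(1+t|A_e|)=o_t(n)$.
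\item[(c)] By Hadamard's inequality, every square submatrix $M$ of $A-z$ has $|\det M|^2\leq F_1(M)\leq e^{Cn}$. If $M$ has size at most $tn$, then $F_1(M)\leq e^{o_t(n)}$.
\end{enumerate}

\begin{lemma}\label{tame}
For every $h>0$ there is a modulus $\omega$ such that $Z$ is $\omega$-tame with probability at least $1-e^{-hn}$ for large $n$.
\end{lemma}

\begin{proof}
The variables $w_i=\sum_kX_{ik}\log(3+|Y_{ik}|)$ are independent, and $\EE e^{\lambda w_i}\leq\exp(d\,\EE(3+|Y_{11}|)^\lambda)$ for all $\lambda>0$. For each integer $j\geq1$ choose $K_j$, independent of $n$, with $\EE\exp(j^2(w_i-K_j)_+)\leq2$. Then
\[
\PP\Big(\sum_i(w_i-K_j)_+>(h+2)n/j\Big)\leq2^ne^{-j(h+2)n}.
\]
The same holds for columns. Outside all these events, (T1) holds with $\omega(t)=2\inf_j(K_jt+(h+2)/j)$.

Suppose that a subgraph with components of size at most $tn$ needs at least $m=\lceil n/j\rceil$ deletions. Then $Z$ contains a forest with such components, and $m$ further edges among the at most $tn^2$ positions inside those components. Summing over all edge sets $T$ that could be the forest, this has probability at most
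\[
\sum_Tp^{|T|}\binom{\lfloor tn^2\rfloor}{m}p^m\leq e^{dn}(etdj)^m.
\]
For small $t=t_j$ this is at most $e^{-j(h+2)n}$. A union bound over $j$, with (a) for large $t$, gives (T2) after enlarging $\omega$.
\end{proof}

We use the following known result.

\begin{proposition}[\cite{bc,bopr}; see also \cite{bgm}]\label{local ldp}
In the local weak topology, $\nu_Z$ satisfies an LDP at speed $n$ with a good rate function $H$, which vanishes only at $\nu_*$.
\end{proposition}

The LDP is proved in \cite{bopr} for the undirected Erd\H{o}s-R\'enyi graph with i.i.d.\ marks in a Polish space, and these references give formulas for the rate. To apply it, mark each edge of $\mathcal G(n,2d/n)$ with a uniform direction and a weight. This network can be coupled with $Z$ so that the number of discrepancies is a sum of independent indicators with bounded total mean. That number exceeds $\varepsilon n$ with superexponentially small probability. By Lemma \ref{tame} and (a), the two local laws are exponentially equivalent. The zero of $H$ is unique because frequencies of bounded degree neighborhoods concentrate exponentially, by Azuma's inequality.

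\begin{lemma}\label{selection}
Let $\mathcal A_n$ be sets of matrices with $\limsup\frac1n\log\PP(Z\in\mathcal A_n)=-h>-\infty$. Along a subsequence, there is a tame sequence $A_n\in\mathcal A_n$ with $\nu_{A_n}\to\nu$ and $H(\nu)\leq h$. Conversely, every $\nu$ with $H(\nu)<\infty$ is the local limit of a tame sequence.
\end{lemma}

\begin{proof}
Apply Lemma \ref{tame} with $h+1$. For every neighborhood of the compact set $\{H\leq h\}$, the probability that $\nu_Z$ lies outside it decays at a rate strictly larger than $h$. So $\mathcal A_n$ contains tame matrices with local law in that neighborhood for infinitely many $n$, and compactness gives the first claim. The second follows from Lemma \ref{tame} and the lower bound of the LDP.
\end{proof}

\subsection{Spectral properties of tame networks}\label{sec spectral}

The number $F_\eta(M)^{1/2}$ is the volume spanned by the rows of $(M,\eta\,\mathrm{Id})$. Each of these rows is at distance at least $\eta$ from the span of the others. Changing one entry at a time, we get
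\begin{equation}\label{perturb}
F_\eta(M+\Delta)\leq F_\eta(M)\prod_{i,j}(1+|\Delta_{ij}|/\eta)^2 .
\end{equation}

\begin{lemma}\label{local}
Fix $\eta,R>0$ and a modulus $\omega$.
\begin{enumerate}
\item If $A_n$ is $\omega$-tame and $\nu_{A_n}\to\nu$, then the limit $L^\eta_\nu$ in \eqref{def L} exists and $L^\eta_{A_n}\to L^\eta_\nu$ uniformly on $|z|\leq R$.
\item Uniformly over $\omega$-tame $A$, edge sets $T$ and $|z|=|z'|\leq R$,
\[
L^\eta_{A\setminus T}(z')\leq L^\eta_A(z)+o(1).
\]
In particular $L_A^\eta(z)\geq\log|z|-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Truncate $A$ to $A_K$ as in \eqref{def L}. By \eqref{perturb} and (b), this changes $L_A^\eta$ by $o_{1/K}(1)$. The same is true if we apply these deletions and caps to $A\setminus T$. Since $\|A_K\|\leq K^2$, we may then replace $\log(\eta^2+\cdot)$ by a polynomial $P$, with an arbitrarily small error. With $M=A_K-z$, the entry $P(MM^*)_{ii}$ is a bounded continuous function of a ball of fixed radius $r$ around $i$. This proves (1).

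For (2), take a maximal family of disjoint cycles of length at most $2r+1$. By (T2) it has $o(n)$ members, so all but $o(n)$ of the balls are trees. On such a ball, split every vertex into a row and a column, as in \cite{han}, and join the two by the diagonal entry. The result is still a tree. Hence the phases of all entries of $M$ in the ball can be removed by diagonal unitary matrices acting on the left and right, and $P(MM^*)_{ii}$ does not depend on them.

It follows that changing the phase of $z$ and the signs of any weights alters $L^\eta_{A_K}(z)$ by $o(1)$, uniformly. By \eqref{CB}, $F_\eta$ is convex in each weight. So its value with the weights in $T$ set to zero is at most its maximum over their signs.
\end{proof}

Let $H(\nu)<\infty$. By \eqref{CB} each $L_A^\eta$ is subharmonic. By Lemmas \ref{selection} and \ref{local}, $L_\nu$ is subharmonic, radial and at least $\log|z|$. It is thus convex in $\log|z|$ and continuous on $\CC\setminus\{0\}$. Hadamard's inequality and (b) give $L_\nu(z)-\log|z|\to0$ at infinity. So $L_\nu$ is the potential of a rotation invariant $\mu_\nu\in\mathcal M$.

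\begin{lemma}\label{potentials}
Let $A_n$ be tame with $\nu_{A_n}\to\nu$ and $H(\nu)<\infty$, and let $\sigma$ be admissible. Then
\[
\limsup_n L_{A_n}(z)\leq L_\nu(z)\quad\text{for all }z,\qquad\limsup_n\Phi(A_n)\leq\Phi(\nu).
\]
If moreover $L_{A_n}\to L_\nu$ on a dense subset of $\CC\setminus\{0\}$ containing the atoms of $\sigma$, then $\mu_{A_n}\to\mu_\nu$ in $\mathcal M$ and $\Phi(A_n)\to\Phi(\nu)$.
\end{lemma}

\begin{proof}
The inequalities follow from $L_A\leq L_A^\eta$, Lemma \ref{local} and monotone convergence. Under the extra assumption, the subharmonic functions $L_{A_n}$ are precompact in $L^1_{\mathrm{loc}}$. Along a convergent subsequence, the subharmonic limit $v$ satisfies $v\geq\limsup L_{A_n}$ everywhere, with equality almost everywhere \cite[Theorem 4.1.9]{hormander}. So $v\leq L_\nu$ almost everywhere, and $v\geq L_\nu$ on a dense set. As $v$ is upper semicontinuous and $L_\nu$ is continuous off the origin, $v=L_\nu$ almost everywhere. Hence $\mu_{A_n}\to\mu_\nu$ in $\mathcal M$.

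The convergence of $\Phi$ is clear if $\sigma$ is finitely supported. Otherwise let $\psi$ be a smooth compactly supported probability density. The function $\varphi-\psi*\log|\cdot|$ is bounded and continuous, and $\int L_{A_n}\psi\to\int L_\nu\psi$. The claim follows.
\end{proof}

\section{Determinants of directed networks}\label{sec det}

This section is deterministic.

\begin{definition}
A vertex set $V$ is \emph{$(\theta,q)$-expanding} if every $B\subset V$ with $\theta n\leq|B|\leq|V|-\theta n$ has at least $n/q$ out-neighbors in $V\setminus B$. A network is \emph{$(m,\theta,q)$-regular} if its vertices can be partitioned into at most $q$ ordered blocks so that
\begin{enumerate}
\item no edge goes from a later block to an earlier one;
\item at most $m$ blocks contain an edge, and these blocks are $(\theta,q)$-expanding.
\end{enumerate}
\end{definition}

Our goal is the following estimate. It matters that $\theta$ does not depend on $q$.

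\begin{proposition}\label{restore}
Given $\omega$, $R\geq1$, $m$ and $\delta\in(0,1)$, there is $\theta>0$ such that for every $q$ there is $\eta>0$ with the following property for large $n$. If $A$ is $\omega$-tame and $(m,\theta,q)$-regular and $1/R\leq|z|\leq R$, then some $T\subset E(A)$ with $|T|\leq\delta n$ satisfies
\[
\tfrac1n\log\|g_{A,T,z}\|\geq L_A^\eta(z)-\delta .
\]
\end{proposition}

\subsection{Expanding blocks}

Let $\bar E=E(A)\cup\{(i,i):i\in[n]\}$. A \emph{matching} is a set $S\subset\bar E$ with at most one position in each row and each column. Write $I(S)$ and $J(S)$ for its rows and columns, and $M[S]=M[I(S),J(S)]$. If $M$ is the restriction of $A-z$ to $V\times V$, put
\[
Q_\tau(M):=\sum_{\text{matchings }S\subset V\times V}\tau^{|S|}\,|M[S]|^2 .
\]
The full diagonal shows that $Q_\tau(M)\geq\tau^{|V|}$.

\begin{lemma}\label{block}
Fix $\omega$, $R$ and $\tau\in(0,1)$. For all $\theta<1/14$ and $q$ there is $\kappa\in(0,1)$ with the following property for large $n$. If $A$ is $\omega$-tame, $V$ is $(\theta,q)$-expanding, $|z|\leq R$, and $M$ is the restriction of $A-z$ to $V\times V$, then
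\[
F_\kappa(M)\leq e^{o_\theta(n)}Q_\tau(M).
\]
The error term does not depend on $q$.
\end{lemma}

\begin{proof}
Let $N=|V|$, $t=\lceil\theta n\rceil$ and $\ell=\lceil n/q\rceil$. If $N<5t$, the claim follows from (c) and $Q_\tau(M)\geq\tau^{5t}$. Assume $N\geq5t$. Expansion of a set of size $N-t$ shows that $\ell\leq t$.

In the sum \eqref{CB} for $F_\kappa(M)$, the terms with $|I|>\theta\ell$ add up to at most $\kappa^{2\theta\ell}F_1(M)$. For small $\kappa$ this is at most $\tau^n\leq Q_\tau(M)$. There are $e^{o_\theta(n)}$ other terms. So it suffices to fix $I_0,J_0$ of size $k\leq\theta\ell$ with $m_0:=|M[I_0,J_0]|>0$, and to prove
\begin{equation}\label{block goal}
m_0^2\leq e^{o_\theta(n)}Q_\tau(M).
\end{equation}

\emph{Step 1: many large minors.} Suppose that we remove $2t$ prescribed further columns from a minor. By the Laplace expansion along these columns and (c), we can also remove $2t$ further rows so that the modulus of the minor drops by a factor of at most $\binom n{2t}e^{o_\theta(n)}=e^{o_\theta(n)}$. The same holds with rows and columns exchanged. Applying both operations to $(I_0,J_0)$ in all possible ways gives a family $\mathcal F$ of pairs $(I,J)$ such that
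\[
|I|=|J|=k+4t,\qquad|M[I,J]|\geq e^{-o_\theta(n)}m_0 .
\]
Any $2t$ rows and any $2t$ columns of $V$ are contained in $I$ and $J$, respectively, for some $(I,J)\in\mathcal F$.

\emph{Step 2: a fractional solution.} Let $\mathcal P\subset\RR^V\times\RR^V$ be the convex hull of the points
\[
(1-\theta)(\mathbf 1_I,\mathbf 1_J)+\theta(\mathbf 1_V,\mathbf 1_V),\qquad(I,J)\in\mathcal F .
\]
We claim that $\mathcal P$ meets the cone generated by the vectors $(e_i,e_j)$ with $(i,j)\in\bar E\cap V^2$. If not, a separating functional gives real numbers $a_i,b_j$ such that $a_i\geq b_j$ for all $(i,j)\in\bar E\cap V^2$, and
\begin{equation}\label{separate}
(1-\theta)\Big(\sum_{i\in I}a_i-\sum_{j\in J}b_j\Big)+\theta\Sigma<0\quad\text{for all }(I,J)\in\mathcal F,
\end{equation}
where $\Sigma:=\sum_{i\in V}(a_i-b_i)$. Let $a_{(s)}$ and $b_{(s)}$ be the increasing rearrangements. The diagonal positions give $b_{(s)}\leq a_{(s)}$ for all $s$, so $\Sigma\geq0$.

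For $t\leq s\leq N-t$, let $B$ consist of the $s$ vertices with the smallest $a_i$. Every $j$ that lies in $B$ or is an out-neighbor of $B$ in $V$ has $b_j\leq a_{(s)}$. By expansion, $b_{(s+\ell)}\leq a_{(s)}$. Telescoping and using $\ell\leq t$,
\[
\Sigma\geq\sum_{s=t}^{N-t}\big(b_{(s+\ell)}-b_{(s)}\big)\geq\ell\big(b_{(N-t)}-b_{(2t)}\big)\geq\ell\big(b_{(N-2t)}-a_{(2t)}\big).
\]
Choose $(I,J)\in\mathcal F$ so that $I$ contains the $2t$ rows with the largest $a_i$, and $J$ contains the $2t$ columns with the smallest $b_j$. Then
\begin{align*}
\sum_{i\in I}a_i-\sum_{j\in J}b_j&\geq\sum_{s>N-2t}a_{(s)}+\sum_{s\leq2t+k}a_{(s)}-\sum_{s\leq2t}b_{(s)}-\sum_{s>N-2t-k}b_{(s)}\\
&\geq k\big(a_{(2t)}-b_{(N-2t)}\big)\geq-\frac k\ell\,\Sigma\geq-\theta\Sigma .
\end{align*}
This contradicts \eqref{separate} and proves the claim.

\emph{Step 3: rounding.} Let $(x,y)$ be a common point. It is the mean of $(\mathbf 1_I,\mathbf 1_J)$ for a random pair $(I,J)$ that equals $(V,V)$ with probability $\theta$ and lies in $\mathcal F$ otherwise. In particular $\sum x_i=\sum y_j\leq7\theta n$.

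The vectors $x$ and $y$ are also the row and column sums of a nonnegative matrix supported on $\bar E\cap V^2$. That matrix is substochastic, hence a convex combination of matchings. So $(x,y)$ is the mean of $(\mathbf 1_{I(S)},\mathbf 1_{J(S)})$ for a random matching $S$. Consider
\begin{align*}
P(\xi,\zeta)&=\det\big(\diag(\xi)+M\diag(\zeta)M^*\big)=\sum_{|I|=|J|}|M[I,J]|^2\,\xi^I\zeta^{V\setminus J},\\
P'(\xi,\zeta)&=\sum_{\text{matchings }S\subset V\times V}\tau^{|S|}\,\xi^{I(S)}\zeta^{V\setminus J(S)} .
\end{align*}
The polynomial $P'$ is the multi-affine part of $\prod_{j\in V}\big(\zeta_j+\tau\sum_{i\in V:(i,j)\in\bar E}\xi_i\big)$. Both polynomials are therefore real stable (Section \ref{app stable}). The inner product of their coefficient vectors is $Q_\tau(M)$. Inequality \eqref{AO} and the concavity of the binary entropy $\Ent$ give
\[
\log Q_\tau(M)\geq2(1-\theta)\big(\log m_0-o_\theta(n)\big)+7\theta n\log\tau-2n\Ent(7\theta).
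\]
Since $\log m_0\leq Cn$ by (c), this is \eqref{block goal}.
\end{proof}

\subsection{Regular networks}

\begin{proof}[Proof of Proposition \ref{restore}]
Let $M=A-z$, and recall that $|\bar E|\leq(1+\omega(1))n$. Choose $\delta'>0$ such that $\omega(\delta')\leq\delta$ and such that $R^{2\delta'n}$ times the number of matchings of size at most $\delta'n$ is at most $e^{\delta n/2}$. By (c), we can then choose $\tau$ so that the terms of $Q_\tau(M)$ with $|S|>\delta'n$ add up to at most $(10R)^{-2n}$. Finally choose $\theta$ so that the error factor in Lemma \ref{block} is at most $e^{\delta n/(2m)}$.

Given $q$, take $\kappa$ from that lemma, decreased if necessary so that $\kappa^2\leq\tau$. Let $M_1,M_2,\dots$ be the diagonal blocks of $M$. A block of size $N$ without edges has $F_\kappa=(|z|^2+\kappa^2)^N\leq(|z|^2+\tau)^N=Q_\tau$. For a matching inside the diagonal blocks, the minor of $M$ factorizes. Hence
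\[
\prod_lF_\kappa(M_l)\leq e^{\delta n/2}\prod_lQ_\tau(M_l)\leq e^{\delta n/2}Q_\tau(M).
\]

Let $\gamma\in(0,1)$, and let $D$ be the diagonal matrix equal to $\gamma^{-l}$ on the $l$-th block. In $DMD^{-1}$, every entry outside the diagonal blocks is multiplied by at most $\gamma$. By \eqref{perturb} and (b), $F_\kappa(DMD^{-1})\leq e^{\delta n/2}\prod_lF_\kappa(M_l)$ for small $\gamma$. Also $|M[I,J]|\leq\gamma^{-q|I|}|(DMD^{-1})[I,J]|$. With $\eta=\kappa\gamma^q$, \eqref{CB} gives
\[
F_\eta(M)\leq F_\kappa(DMD^{-1})\leq e^{\delta n}Q_\tau(M).
\]
By Lemma \ref{local}(2), $F_\eta(M)\geq(2R)^{-2n}$ for large $n$. So the matchings with $|S|\leq\delta'n$ contribute at least half of $Q_\tau(M)$, and one of them satisfies
\[
R^{-2\delta'n}|M[S]|^2\geq e^{-2\delta n}F_\eta(M).
\]

Let $T$ be the set of all edges in the rows $I(S)$. By (T1), $|T|\leq\delta n$. In $g_{A,T,z}$, consider the monomial formed by the off-diagonal positions of $S$. Its coefficient is $\pm z^jM[S]$, where $j\leq\delta'n$ is the number of diagonal positions of $S$. This proves the proposition.
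\end{proof}

\subsection{Reduction to regular networks}

\begin{lemma}\label{cut}
Given $\omega$ and $\delta>0$, there is $m$ such that for every $\theta>0$ there is $q$ with the following property. Every $\omega$-tame network becomes $(m,\theta,q)$-regular after deleting at most $\delta n$ edges.
\end{lemma}

\begin{proof}
Choose $m$ with $\omega(1/m)\leq\delta/3$, and then $c$ with $\omega(c)\leq\theta\delta/3$. Start with one block. Suppose that a block $V$ with $|V|>n/m$ contains a set $B$ with $\theta n\leq|B|\leq|V|-\theta n$ that has fewer than $cn$ out-neighbors in $V\setminus B$. Delete the edges from $B$ to $V\setminus B$, and replace $V$ by $V\setminus B$ followed by $B$. Repeat while possible. There are fewer than $1/\theta$ steps, and each deletes at most $\omega(c)n$ edges by (T1). At the end, the fewer than $m$ blocks larger than $n/m$ are $(\theta,1/c)$-expanding.

By (T2), the edges inside the remaining blocks form a forest after at most $\delta n/3$ deletions. A directed forest has an integer height function that increases by one along each edge. Let $j=\lceil3/\delta\rceil$. After shifting the heights, at most $n/j$ edges end at a height divisible by $j$. Delete these edges, and split each small block into $j$ blocks ordered by height modulo $j$. The new blocks contain no edges. Any $q\geq\max(j/\theta,1/c)$ works.
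\end{proof}

\section{Upper tail estimate}\label{sec upper}

Condition (D) is not used in this section.

\subsection{Lower bound for the upper tail}

We first show that every Brown measure $\mu_\nu$ is attained at the cost of its local law.

\begin{proposition}\label{realize}
Let $H(\nu)<\infty$ and let $\sigma$ be admissible. There are a modulus $\omega$ and sets $\mathcal B_n$ of $\omega$-tame matrices with $\PP(Z\in\mathcal B_n)\geq e^{-nH(\nu)-o(n)}$, such that $\mu_{A_n}\to\mu_\nu$ and $\Phi(A_n)\to\Phi(\nu)$ for every sequence $A_n\in\mathcal B_n$.
\end{proposition}

\begin{proof}
Take $\omega$ from Lemma \ref{tame} with $h=H(\nu)+1$. By Proposition \ref{local ldp}, there are sets $\mathcal A_n$ of $\omega$-tame matrices, of probability at least $e^{-nH(\nu)-o(n)}$, on which the local law tends to $\nu$ uniformly.

Fix nonzero points $z_1,\dots,z_m$ and a small $\varepsilon>0$, and let $Z\in\mathcal A_n$. In \eqref{CB}, the terms with $|I|>\varepsilon n$ add up to at most $\eta^{2\varepsilon n}e^{Cn}$. For small $\eta$ they are negligible, because $L_Z^\eta(z_a)\geq L_\nu(z_a)-o(1)$. So for each $a\leq m$ there are $I_a,J_a$ of size $k_a\leq\varepsilon n$ with
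\begin{equation}\label{big minor}
\tfrac1n\log|(Z-z_a)[I_a,J_a]|\geq L_\nu(z_a)-o_\varepsilon(1).
\end{equation}

Mark each position independently with probability $\varepsilon$ and resample the marked entries. The new matrix $Z'$ has the same law as $Z$. Let $k=\sum k_a$, and let $\mathcal T$ be the family of unions $T=S_1\cup\dots\cup S_m$, where $S_a$ is the graph of a bijection $I_a\to J_a$. Each union comes from at most $2^{mk}$ tuples, so $|\mathcal T|\geq2^{-mk}\prod k_a!$.

Let $\mathcal E_T$ be the event that the positions resampled to a nonzero value are exactly those in $T$, and that no other edge of $Z$ is marked. These events are disjoint, and
\[
\sum_{T\in\mathcal T}\PP(\mathcal E_T\mid Z)\geq(1-\varepsilon p)^{n^2}(1-\varepsilon)^{\omega(1)n}\prod_a\Big(\frac{\varepsilon d\,k_a}{2^me\,n}\Big)^{k_a}\geq e^{-o_\varepsilon(n)}.
\]

On $\mathcal E_T$, $\det(Z'-z_a)$ is the value of $g_a:=g_{Z,T,z_a}$ at fresh independent weights. The mixed derivative of $g_a$ in the variables $S_a$, evaluated at the old entries of $Z$, is $\pm(Z-z_a)[I_a,J_a]$. Hence by (T1),
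\[
|(Z-z_a)[I_a,J_a]|\leq\|g_a\|\prod_{e\in T}(1+|Z_e|)\leq e^{o_\varepsilon(n)}\|g_a\| .
\]
By Lemma \ref{small ball}(1) and \eqref{big minor}, with conditional probability at least $e^{-o_\varepsilon(n)}$ we have $L_{Z'}(z_a)\geq L_\nu(z_a)-o_\varepsilon(1)$ for all $a\leq m$. Since $|T|\leq m\varepsilon n$, (a) shows that $\nu_{Z'}$ is within $o_\varepsilon(1)$ of $\nu$, in a fixed metric for the local weak topology.

Let $(z_a)$ enumerate a dense set containing the atoms of $\sigma$. Let $m\to\infty$ and $\varepsilon\to0$ along a diagonal sequence, and intersect the resulting events with $\omega$-tameness. Lemma \ref{potentials} completes the proof.
\end{proof}

This gives the first bound in Theorem \ref{thm esd}. For Theorem \ref{thm upper}, let $\Phi(\nu)\geq x$ and let $\sigma$ be supported in $|z|\leq R$. Choose $K\geq2R$ with $\log(K/2)>x$, and put $k=\lfloor\varepsilon n\rfloor$ and $n'=n-k$.

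Require that the network on $[n']$ lies in $\mathcal B_{n'}$, and that the other edges form a permutation of the last $k$ vertices with weights of modulus at least $K$. Replacing the edge probability $d/n'$ by $d/n$ multiplies the probability of $\mathcal B_{n'}$ by at least $(n'/n)^{\omega(1)n}$. So this event has probability at least
\[
e^{-nH(\nu)-o_\varepsilon(n)}\,k!\,\big(p\,\PP(|Y_{11}|\geq K)\big)^k(1-p)^{2kn}=e^{-nH(\nu)-o_\varepsilon(n)}.
\]
On the event, the permutation contributes a factor of modulus at least $(K-R)^k$ to $\det(Z-z)$. Thus $n\Phi(Z)\geq n'(x-o(1))+k\log(K/2)\geq nx$ for large $n$. Letting $\varepsilon\to0$ proves the lower bound.

\subsection{Upper bound for the upper tail}

Suppose that $\limsup\frac1n\log\PP(\Phi(Z)\geq x)=-h>-\infty$. Lemmas \ref{selection} and \ref{potentials} give $\nu$ with $H(\nu)\leq h$ and $\Phi(\nu)\geq x$. This is the upper bound. If $h=0$ then $\nu=\nu_*$, which gives the statement on positivity. Theorem \ref{thm upper} is proved.

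For Theorem \ref{thm esd}, apply Lemma \ref{selection} to the event $\mu_Z\in F$. The average of $L_{A_n}$ over the circle of radius $r$ is at least $\log r$. So a subsequence converges in $L^1_{\mathrm{loc}}$ to a subharmonic function $v$, and $v\leq L_\nu$ by Lemma \ref{potentials}. The circular averages of $v$ equal $\log r+o(1)$ as $r\to\infty$. Hence $v$ is the potential of some $\mu\in\mathcal M$, and we have $\mu\in F$ and $\mu\preceq\mu_\nu$. \qed

\section{Lower tail estimate}\label{sec lower}

From now on we assume (D). For $s>0$ put
\[
J_s(x):=\inf_\nu\{H(\nu)+s(\Phi(\nu)-x)_+\}.
\]

\subsection{Lower bound for the lower tail}

Let $\sigma=\delta_z$ with $z$ as in \eqref{eq lower exact}, and fix $\nu$ and $\varepsilon>0$. Put $u=(L_\nu(z)-x)_++\varepsilon$. Require that the network on $[n-1]$ lies in the set $\mathcal B_{n-1}$ of Proposition \ref{realize}, and that the only edge at vertex $n$ is a loop with weight within $e^{-nu}$ of $z$.

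This has probability at least $e^{-n(H(\nu)+\beta u)-o(n)}$. It forces $L_Z(z)\leq L_\nu(z)-u+o(1)\leq x$ for large $n$. Hence $\PP(L_Z(z)\leq x)\geq e^{-nJ_\beta(x)-o(n)}$.

\subsection{Upper bound for the lower tail}

For $z\neq0$ and $T\subset E(Z)$, define
\[
r_{T,z}:=1\vee\frac{\|g_{Z,T,z}\|}{|\det(Z-z)|}.
\]
The denominator is almost surely nonzero, by (D).

\begin{lemma}\label{union}
Let $0<s<\beta$. Uniformly over $z\neq0$ and measurable functions $\chi\geq0$,
\[
\EE\sum_{T\subset E(Z),\,|T|\leq\delta n}r_{T,z}^s\,\chi(Z\setminus T)\leq e^{o_\delta(n)}\,\EE\chi(Z).
\]
\end{lemma}

\begin{proof}
Fix $T\subset[n]^2$. The matrix $Z\setminus T$ determines $g_{Z,T,z}$ and is independent of the entries in $T$. By Lemma \ref{small ball}(2), the set $T$ contributes at most $2(Cp)^{|T|}\EE\chi(Z\setminus T)$. Moreover $\EE\chi(Z\setminus T)\leq(1-p)^{-|T|}\EE\chi(Z)$. Summing over $T$ gives the factor $2\sum_{j\leq\delta n}(C'n)^j/j!=e^{o_\delta(n)}$.
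\end{proof}

\begin{proof}[Proof of \eqref{eq lower}]
Fix $s\in(0,\beta)$, $h>0$ and a small $\delta>0$. Take $\omega$ from Lemma \ref{tame}, and let $\sigma$ be supported in $1/R\leq|z|\leq R$. Apply Lemma \ref{cut} and Proposition \ref{restore}, both with $\delta/2$, choosing $m$, $\theta$, $q$ and $\eta$ in this order.

Let $Z$ be $\omega$-tame, and let $Z^\circ$ be the regular network obtained from it. For each $z$ in the support of $\sigma$, let $T_z$ be the union of the deleted edges and the set that Proposition \ref{restore} gives for $Z^\circ$. Setting variables to zero cannot increase $\|g\|$. Therefore
\[
|T_z|\leq\delta n,\qquad\tfrac1n\log\|g_{Z,T_z,z}\|\geq L^\eta_{Z^\circ}(z)-\delta .
\]
There are finitely many candidates for $T_z$, so it can be chosen measurably.

If in addition $\Phi(Z)\leq x$, then Jensen's inequality gives
\[
\int r_{T_z,z}^s\,\sigma(dz)\geq\exp\big(sn(\Phi^\eta(Z^\circ)-x-\delta)_+\big).
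\]
The network $Z\setminus T_z$ is obtained from $Z^\circ$ by deleting edges. By Lemma \ref{local}(2), $\Phi^\eta(Z\setminus T_z)\leq\Phi^\eta(Z^\circ)+\delta$ for large $n$. With $\chi(A):=\exp(-sn(\Phi^\eta(A)-x-2\delta)_+)$, we conclude that
\[
\int r_{T_z,z}^s\,\chi(Z\setminus T_z)\,\sigma(dz)\geq1 .
\]
Lemma \ref{union} now yields
\begin{equation}\label{reduce}
\PP(\Phi(Z)\leq x)\leq e^{-hn}+e^{o_\delta(n)}\,\EE\chi(Z).
\end{equation}

By Lemmas \ref{selection} and \ref{local}(1), and since $\Phi(\nu)\leq\Phi^\eta(\nu)$, for every $y\geq x$ we have
\[
\limsup_{n\to\infty}\tfrac1n\log\PP(\Phi^\eta(Z)\leq y)\leq-\inf\{H(\nu):\Phi(\nu)\leq y\}\leq-J_s(x)+s(y-x).
\]
For any fixed $j_0$,
\[
\EE\chi(Z)\leq\sum_{j=0}^{j_0-1}e^{-snj\delta}\,\PP\big(\Phi^\eta(Z)\leq x+(j+3)\delta\big)+e^{-snj_0\delta}.
\]
Taking $j_0$ large gives $\EE\chi(Z)\leq e^{-n(J_s(x)-3s\delta)+o(n)}$. Insert this in \eqref{reduce}, and let $\delta\to0$ and then $h\to\infty$. Finally let $s\uparrow\beta$, using $J_s\geq(s/\beta)J_\beta$.
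\end{proof}

This proves \eqref{eq lower} and \eqref{eq lower exact}. The statement on positivity in Theorem \ref{thm lower} follows from Theorem \ref{thm lln}, whose proof does not use it.

\subsection{Exponential moments}

\begin{proof}[Proof of Corollary \ref{cor moments}]
Let $\Lambda$ be the supremum in the statement. Proposition \ref{realize} gives the lower bound.

Next, $\EE e^{sn\Phi(Z)}\leq e^{C_sn}$ for every $s$ in the stated range. By Jensen's inequality it suffices to bound $\EE|\det(Z-z)|^s$ uniformly on the support of $\sigma$. For $s>0$, use Hadamard's inequality and the independence of the rows. For $-\beta<s<0$, condition on $X$ and apply Lemma \ref{small ball}(2) to all the weights; the constant coefficient is $(-z)^n$.

Using this bound with a slightly larger $|s|$, we may restrict $\Phi(Z)$ to a large compact interval. Cut that interval into short pieces. For $s>0$, Theorem \ref{thm upper} bounds the exponent of the piece at $x$ by $sx-\inf\{H(\nu):\Phi(\nu)\geq x\}\leq\Lambda$, up to an error that vanishes with the mesh. For $-\beta<s<0$, \eqref{eq lower} bounds it by $sx-J_\beta(x)$. This is at most $\Lambda$, because $s(x-\Phi(\nu))\leq\beta(\Phi(\nu)-x)_+$.
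\end{proof}

\section{Law of large numbers}\label{sec lln}

The function $\nu\mapsto L_\nu(z)$ is not known to be lower semicontinuous at $\nu_*$, so Theorem \ref{thm lln} does not follow formally from \eqref{eq lower}. We show by sprinkling, in the manner of \cite{aks}, that a typical network is regular without any deletion.

\begin{lemma}\label{typical}
For every $\theta>0$ there are $q$ and $c>0$ such that $Z$ is $(1,\theta,q)$-regular with probability at least $1-e^{-cn}$ for large $n$.
\end{lemma}

\begin{proof}
For an integer $\ell$, let $V$ be the set of vertices at which some walk of length $\ell$ starts and some walk of length $\ell$ ends. Group the vertices whose longest outgoing walk is shorter than $\ell$ by that length, and place these blocks after $V$ in decreasing order. Group the other vertices outside $V$ by the length of their longest incoming walk, and place them before $V$ in increasing order. No edge goes backwards, and only $V$ can contain an edge. It remains to choose $\ell$ so that $V$ expands.

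By Proposition \ref{local ldp}, the frequency of any local property of the graph is close to its limit, outside an event of exponentially small probability. Let $\varsigma(d)$ be the survival probability of the Poisson$(d)$ branching process. The limiting density of $V$ decreases to $\varsigma(d)^2$ as $\ell\to\infty$. If $d\leq1$, then $|V|<2\theta n$ for large $\ell$, and there is nothing to prove.

Let $d>1$. Choose $d_1\in(1,d)$ with $\varsigma(d_1)^2>\varsigma(d)^2-\theta/8$, and put $d_2=d-d_1$. We may assume that $X$ contains independent digraphs $X_1,X_2$ with edge probabilities $d_1/n$ and $d_2/n$. For a vertex set $W$, let $\Gamma^+(W)$ be the set of endpoints of walks of length $\ell$ in $X_1$ that start in $W$. Define $\Gamma^-(W)$ in the same way with directions reversed.

Call $v$ \emph{good} if, for both signs, $\Gamma^\pm(v)$ contains at least $ad_1^\ell$ vertices $u$ with $|\Gamma^\mp(u)|\leq bd_1^\ell$. In the limiting tree, $|\Gamma^+(o)|$ and $|\Gamma^-(o)|$ are independent copies of the generation size $N_\ell$ of a Poisson$(d_1)$ process. The ratio $N_\ell/d_1^\ell$ converges in $L^2$, and its limit is positive with probability $\varsigma(d_1)$. By mass transport, the expected number of $u\in\Gamma^\pm(o)$ with $|\Gamma^\mp(u)|>bd_1^\ell$ is
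\[
\EE[N_\ell;\,N_\ell>bd_1^\ell]\leq Cd_1^\ell/b .
\]
So we can fix a small $a$ and then a large $b$ such that the root is good with probability at least $\varsigma(d_1)^2-\theta/8$ for all large $\ell$. Good vertices lie in $V$. For large $\ell$ we may therefore assume that all but $\theta n/2$ vertices of $V$ are good.

Let $B\subset V$ with $\theta n\leq|B|\leq|V|-\theta n$, and put $c_1=a\theta/(4b)$. We build $W\subset B$ greedily. Suppose that $|\Gamma^+(W)|<c_1n$. Then there are fewer than $c_1nbd_1^\ell$ pairs $(v,u)$ with $u\in\Gamma^+(v)\cap\Gamma^+(W)$ and $|\Gamma^-(u)|\leq bd_1^\ell$. Since $B$ has at least $\theta n/2$ good vertices, one of them adds at least $ad_1^\ell/2$ new points to $\Gamma^+(W)$.

This gives $W\subset B$ with $|W|\leq2n/(ad_1^\ell)$ and $|\Gamma^+(W)|\geq c_1n$. Likewise there is $W'\subset V\setminus B$, with the same size bound, such that $|\Gamma^-(W')|\geq c_1n$.

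Given $X_1$ and any pair $(W,W')$ obeying these size bounds, $X_2$ has at least $d_2c_1^2n/2$ edges from $\Gamma^+(W)$ to $\Gamma^-(W')$, except with probability $e^{-d_2c_1^2n/8}$. Since $c_1$ does not depend on $\ell$, we can fix $\ell$ so large that there are at most $e^{d_2c_1^2n/16}$ pairs. So we may assume that this holds for all of them.

Each of these edges lies on a walk of length $2\ell+1$ from $B$ to $V\setminus B$. Such a walk stays in $V$, so it visits an out-neighbor of $B$ in $V\setminus B$. Thus $d_2c_1^2n/2$ edges lie within distance $2\ell+1$ of these out-neighbors. By Lemma \ref{tame} and (a), there are at least $n/q$ of them, for a constant $q\geq2\ell+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm lln}]
Upper deviations of $L_Z(z)$ are covered by Theorem \ref{thm upper}. For lower deviations, take $\omega$ from Lemma \ref{tame} with $h=1$, and fix a small $\delta$. Choose $\theta$ from Proposition \ref{restore} with $m=1$, then $q$ from Lemma \ref{typical}, and then $\eta$.

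Outside an event of exponentially small probability, $Z$ is $\omega$-tame and $(1,\theta,q)$-regular, and $L_Z^\eta(z)\geq L_{\nu_*}(z)-\delta$. The last bound follows from Lemmas \ref{selection} and \ref{local}. If also $L_Z(z)\leq L_{\nu_*}(z)-\varepsilon$, then $r_{T,z}\geq e^{(\varepsilon-2\delta)n}$ for some $T\subset E(Z)$ with $|T|\leq\delta n$. By Lemma \ref{union} with $\chi=1$ and $s=1/2$, this has probability at most $e^{-\varepsilon n/2+o_\delta(n)}$. The first claim follows.

Suppose that the second claim fails. Then $\PP(\mu_Z\notin O)\geq e^{-o(n)}$ along a subsequence. By the first claim, Lemma \ref{tame}, Proposition \ref{local ldp} and a diagonal argument, there is a tame sequence $A_n$ with $\mu_{A_n}\notin O$, $\nu_{A_n}\to\nu_*$, and $L_{A_n}\to L_{\nu_*}$ on a countable dense set. This contradicts Lemma \ref{potentials}. Almost sure convergence follows from the Borel--Cantelli lemma.
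\end{proof}

\section{Appendix}

\subsection{Small values of multi-affine polynomials}

\begin{lemma}\label{small ball}
Let $W=(W_1,\dots,W_k)$ consist of independent copies of $Y_{11}$.
\begin{enumerate}
\item For every $m$ there is $c>0$, independent of $k$, such that all multi-affine polynomials $g_1,\dots,g_m$ satisfy
\[
\PP\big(|g_a(W)|\geq c^k\|g_a\|\text{ for all }a\leq m\big)\geq c^k .
\]
\item Under \textup{(D)}, for $0<s<\beta$ there is $C$, independent of $k$, such that $\EE|g(W)|^{-s}\leq C^k\|g\|^{-s}$ for every multi-affine $g\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pair the largest coefficient of $g$ with the coefficient of the monomial that differs from it only in the first variable, and call the two coefficients $u$ and $v$. After substituting $W_1$, one coefficient of the new polynomial is $u+vW_1$, where $|u|\vee|v|=\|g\|$. By induction it suffices to treat $g(y)=u+vy$ with $|u|\vee|v|=1$.

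(1) The weights are unbounded. So there are $m+1$ discs of positive probability at mutual distance at least $1$. For small $c$, each $|g_a|$ drops below $c$ in at most one of them. One disc is therefore good for all $a$.

(2) Fix $s'\in(s,\beta)$. By (D), $\sup_{w\in\CC}\EE|W_1-w|^{-s'}<\infty$. This settles the case $|v|=1$, and the case $v=0$ is trivial. If $|u|=1$ and $v\neq0$, H\"older's inequality gives
\[
\EE|u+vW_1|^{-s}\leq2^s+C|v|^{-s}\,\PP\big(|W_1|\geq1/(2|v|)\big)^{1-s/s'},
\]
which is bounded in $v$ by the Weibull tail.
\end{proof}

\subsection{Stable polynomials}\label{app stable}

A polynomial with real coefficients is \emph{real stable} if it does not vanish when all its variables lie in the open upper half-plane. We use three standard facts \cite{cosw,wagner}. The following are real stable, unless they vanish identically:
\begin{enumerate}
\item $\det(\sum_i\xi_iB_i)$ for positive semidefinite matrices $B_i$;
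\item a product of linear forms with nonnegative coefficients;
\item the multi-affine part of a real stable polynomial.
\end{enumerate}
Let $\Ent(t)=-t\log t-(1-t)\log(1-t)$.

\begin{theorem}[Anari and Oveis Gharan \cite{ao}; see also \cite{gl}]
Let $P=\sum_UP_U\xi^U$ and $P'=\sum_UP'_U\xi^U$ be multi-affine real stable polynomials in $k$ variables with nonnegative coefficients. For every $\gamma\in[0,1]^k$,
\[
\sum_UP_UP'_U\geq e^{-\sum_i\Ent(\gamma_i)}\ \inf_{\xi>0}\frac{P(\xi)}{\xi^\gamma}\ \inf_{\xi>0}\frac{P'(\xi)}{\xi^\gamma}.
\]
\end{theorem}

Let $\mathbf U$ and $\mathbf U'$ be random subsets of $[k]$ whose indicator vectors both have mean $\gamma$. The inequality of arithmetic and geometric means gives $P(\xi)\geq\xi^\gamma\exp(\EE\log P_{\mathbf U})$, and likewise for $P'$. Hence
\begin{equation}\label{AO}
\log\sum_UP_UP'_U\geq\EE\log P_{\mathbf U}+\EE\log P'_{\mathbf U'}-\sum_i\Ent(\gamma_i).
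\end{equation}

\end{document}
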